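# Global Sparse Recovery up to the Information Limit Based on a Concave LPNN-LCA Framework

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse approximation asks for the sparsest solution of an underdetermined linear system. Networks that combine the Lagrange programming neural network (LPNN) with the locally competitive algorithm (LCA) converge globally for the $l_1$ relaxation, which fails beyond the Donoho–Tanner threshold. Penalties closer to $l_0$ create spurious local minima. We show that the improved LPNN-LCA dynamics of Wang, Feng and Leung can reject all of these minima at once. For Gaussian matrices of fixed aspect ratio, a suitable concave penalty and $k\le(1-\eta)m$, stable equilibria exist and every one of them outputs the $k$-sparse signal. A dither of any positive strength, which fades as the network slows down, then gives almost sure global convergence. If one measurement is attenuated, the same holds with $m=k+1$ for almost every matrix. The signal need not even be the global minimizer of the penalty. These results do not bound the settling time. For a weakly concave penalty, we also prove global convergence without dither, in dimension-free time, strictly beyond the Donoho–Tanner threshold.

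## I. Introduction

Many tasks in imaging, communication and data analysis require a vector $x^*\in\mathbb R^n$ with $k$ nonzero entries to be recovered from $b=\Phi x^*$, where $\Phi\in\mathbb R^{m\times n}$ and $1\le k<m<n$. The ideal formulation is
$$\min \|x\|_0\quad\text{s.t.}\quad \Phi x=b. \tag{1}$$
For a generic matrix, $x^*$ is its unique solution as soon as $m\ge k+1$, and no smaller $m$ suffices.

Since (1) is NP-hard, one family of methods replaces $\|x\|_0$ by $\|x\|_1$, which gives basis pursuit (BP). For Gaussian $\Phi$ and $k/n\to\alpha$, BP succeeds when $m/n$ is above the Donoho–Tanner threshold
$$\delta_1(\alpha)=\min_{\tau\ge0}\big\{\alpha(1+\tau^2)+(1-\alpha)\,\mathbb E(|Z|-\tau)_+^2\big\},\qquad Z\sim\mathcal N(0,1), \tag{2}$$
and fails below it [6], [7]. For small $\alpha$ this means about $2k\log(n/k)$ measurements.

A second family uses a concave penalty [8]. With an amplitude bound $B$, the problem becomes
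$$\min \sum_i\psi(|x_i|)\quad\text{s.t.}\quad\Phi x=b,\quad \|x\|_\infty\le B. \tag{3}$$
It can have exponentially many local minima. Guarantees that exclude bad stationary points, such as [9], need order $k\log(n/k)$ measurements or more. Reweighting [10] and message passing [11] improve on (2), and specially designed matrices allow $m=k+o(n)$ [12]. Those algorithms follow a prescribed schedule from a prescribed start.

Analog networks instead run a fixed circuit from an arbitrary state. Feng *et al.* [4] combined LPNN [2] with LCA [3] to solve BP. Wang, Feng and Leung [1] modified the dynamics to obtain global convergence; see also [5]. They listed the loss caused by relaxation among the drawbacks of existing methods, and suggested that their dynamics might help with approximate $l_0$ penalties. The apparent obstacle is that a network for (3) may settle at the wrong local minimum.

We show that these dynamics remove that obstacle. At a spurious minimum, at least $m$ entries lie where the penalty is strictly concave, so only the constraints hold them in place. An LPNN enforces constraints with finite gain. Every square submatrix of a large Gaussian matrix has a weak direction, and along it the concavity wins. The tall submatrix belonging to $x^*$ has no such direction. This leads to three results.

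(i) For Gaussian matrices and any fixed ratio $k/m<1$, only $x^*$ is stable, and a fading dither gives global convergence (Theorems 3 and 4).

(ii) After attenuating one row, $m=k+1$ suffices (Theorem 5).

(iii) In a region extending strictly beyond (2), no dither is needed and the settling time is independent of the dimension (Theorem 6).

Some ingredients have precedents. It is classical that an LPNN can be unstable at a local minimum, and augmentation is the usual remedy [2]. Dynamics designed to have only correct fixed points appear in constraint satisfaction [13], [14]. Annealing [15] and populations of restarted networks [16] find global minimizers, using a cooling schedule or comparisons of objective values. The network here is a single time-invariant circuit. It does not know $k$ and never evaluates its objective.

Section II reviews the background. Section III develops the network and classifies its equilibria. Section IV proves global convergence. Section V derives the recovery guarantees, and Section VI concludes.

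## II. Background

### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\sigma(X)=\min_{\|\xi\|=1}\|X\xi\|$. The columns of $\Phi$ indexed by $J$ form $\Phi_J$. We write $A=\Phi^{\mathrm T}\Phi$, $L=\|\Phi\|$, $S=\operatorname{supp}x^*$ and $h=x-x^*$. We always assume $\|x^*\|_\infty<B$. A *Gaussian* $\Phi$ has independent $\mathcal N(0,1/m)$ entries.

### B. LPNN-LCA Framework

An LPNN stores the multiplier $\lambda\in\mathbb R^m$ in its own neurons. LCA stores an internal state $u\in\mathbb R^n$ and outputs $x=T(u)$ through an entrywise threshold function, so that $p=u-x$ is a subgradient of the penalty. Put
$$w=(u,\lambda),\qquad M=-(p+\Phi^{\mathrm T}\lambda),\qquad N=\Phi x-b .$$
The improved dynamics of [1] are
$$\frac{dw}{dt}=F(w):=(M,\;N+\Phi M). \tag{4}$$

Let $w^\circ$ be an equilibrium with output $x^*$ and subgradient $p^\circ$. Then $(u-u^\circ)+\Phi^{\mathrm T}(\lambda-\lambda^\circ)=h-M$ and $N=\Phi h$, which give
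$$(w-w^\circ)^{\mathrm T}F(w)=-\|M\|^2-h^{\mathrm T}(p-p^\circ). \tag{5}$$
This identity comes from [1], and it holds for every $T$. For the soft threshold its right side is nonpositive. For a concave penalty it need not be.

### C. Tools

We use five published facts. In the first three, $\Phi$ is Gaussian.

**(T1)** [17], [18]. Let $\mathcal T$ be a set of unit vectors with width $\operatorname{wid}(\mathcal T)=\mathbb E\sup_{e\in\mathcal T}g^{\mathrm T}e$, where $g\sim\mathcal N(0,I)$. Then $\sqrt m\inf_{e\in\mathcal T}\|\Phi e\|\ge\sqrt{m-1}-\operatorname{wid}(\mathcal T)-t$, except with probability $e^{-t^2/2}$.

**(T2)** [19]. The $\min(m,j)$ singular values of a fixed $m\times j$ submatrix lie between $|1-\sqrt{j/m}|-t$ and $1+\sqrt{j/m}+t$, except with probability $2e^{-mt^2/2}$.

**(T3)** [20]. For $l\le m/2$, the $l$-th smallest singular value of a fixed $m\times m$ submatrix is at most $Cl/m$, except with probability $Ce^{-cl^2}$. The constants are absolute.

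**(T4)** (Support theorem [21, Ch. I].) Suppose the drift of a diffusion, its diffusion matrix and the inverse of that matrix are bounded. Fix a continuous path from its starting point and a tolerance. The diffusion follows that path for unit time with probability at least a positive constant. The constant depends only on the bounds, the tolerance and the modulus of continuity of the path.

**(T5)** (Transversality [22].) Let $\Psi(y,\Phi)$ be smooth on an open set, with surjective derivative at each zero. For almost every $\Phi$, the derivative in $y$ alone is surjective at each zero. In particular, there is no zero if the equations outnumber the entries of $y$.

## III. Development of Proposed Algorithm

### A. The Concave LPNN-LCA Framework

Call $\psi$ *admissible* if it is real analytic on $[0,B]$, $\psi(0)=0$, $\psi'>0$, and
$$0<\theta_-\le-\psi''(t)\le\theta_+\le\tfrac12 .$$
Our main example is the log-sum penalty
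$$\psi(t)=\kappa\gamma\log(1+t/\gamma),\qquad \theta_+=\frac\kappa\gamma,\qquad\theta_-=\frac{\kappa\gamma}{(\gamma+B)^2}. \tag{6}$$

We keep the dynamics (4) and use the odd threshold function given for $u\ge0$ by
$$T(u)=\begin{cases}0,&u\le\psi'(0),\\ t,&u=t+\psi'(t),\quad 0<t<B,\\ B,&u\ge B+\psi'(B).\end{cases} \tag{7}$$
Its slope in the middle range is $1/(1+\psi''(t))\in(1,2]$, so $F$ is globally Lipschitz. The equilibria of (4) correspond to the KKT points of (3).

We also consider the *dithered* network
$$dw=F(w)\,dt+\varepsilon\,\nu(w)\,dW,\qquad \nu(w)=\min\{1,\|F(w)\|^{3/2}\}, \tag{8}$$
where $W$ is a standard Brownian motion in $\mathbb R^{n+m}$. Its generator is $\mathcal L=F^{\mathrm T}\nabla+\tfrac12\varepsilon^2\nu^2\Delta$. The dither vanishes at every equilibrium, right or wrong, and the circuit complexity remains $\mathcal O(mn)$.

### B. Properties Analysis

Neuron $i$ is *free* if $0<|x_i|<B$. A state is *smooth* if no $u_i$ is at a corner of $T$. An equilibrium is *spurious* if $x\ne x^*$.

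At a smooth state, let $J$ be the free set, $\Theta=\operatorname{diag}(-\psi''(|x_i|))_{i\in J}$ and $D=\operatorname{diag}(T'(u_i))$. The Jacobian $G$ of $F$ acts by
$$G(\hat u,\hat\lambda)=(\hat M,\ \Phi\hat x+\Phi\hat M),\qquad \hat x=D\hat u,\quad\hat p=\hat u-\hat x,\quad\hat M=-(\hat p+\Phi^{\mathrm T}\hat\lambda). \tag{9}$$
The relation $\hat x=D\hat u$ is equivalent to $\hat x_{J^c}=0$ and $\hat p_J=-\Theta\hat x_J$.

We call an instance *regular* if $\Phi$ has full row rank and every spurious equilibrium is smooth, has at least $m$ free neurons, and has an invertible Jacobian.

**Lemma 1**: *Fix $x^*$ and an admissible $\psi$. For almost every $\Phi$, the instance is regular and $x^*$ is the unique solution of (1).*

Proof: For almost every $\Phi$, any $m$ columns are independent. Fix a set $J$ and values $x_{J^c}\in\{0,\pm B\}^{J^c}$. There are finitely many choices, and each determines $h_{J^c}$.

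Suppose $|J|<m$. If $h_{J^c}=0$, then $\Phi h=0$ forces $h=0$. If $h_{J^c}\neq0$, then $\Phi_{J^c}h_{J^c}$ lies outside the range of $\Phi_J$ for almost every $\Phi$. Hence every solution $x\ne x^*$ of $\Phi x=b$ has at least $m$ entries outside $\{0,\pm B\}$. This proves the claims on uniqueness and on free neurons.

Now let $|J|\ge m$ and fix the signs on $J$. Then $p_J$ is a smooth function of $x_J$ with derivative $-\Theta$. Take either $I=J$, or $I=J\cup\{i\}$ with $i\notin J$ and $p_i$ fixed in $\{\pm\psi'(0),\pm\psi'(B)\}$. On the region $h\ne0$, define
$$\Psi_I(x_J,\lambda,\Phi)=(\Phi h,\ \Phi_I^{\mathrm T}\lambda+p_I).$$
A spurious equilibrium is a zero of $\Psi_J$. If $u_i$ is at a corner, it is also a zero of $\Psi_{J\cup\{i\}}$. At any zero, $\lambda\neq0$ because $p_J\ne0$.

Suppose $(y,z)\ne0$ is orthogonal to the range of the derivative of $\Psi_I$ at a zero, and pad $z$ with zeros. Varying $\Phi$ gives $yh^{\mathrm T}+\lambda z^{\mathrm T}=0$. So $(y,z)$ is a multiple of $(\lambda,-h)$, and $h$ is supported on $I$. Varying $x_J$ then gives
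$$p_J=\Theta h_J. \tag{10}$$
If $h$ were supported on $J$, we would get $0=-\lambda^{\mathrm T}\Phi h=p_J^{\mathrm T}h_J=h_J^{\mathrm T}\Theta h_J>0$.

Thus (T5) applies to $\Psi_J$. For almost every $\Phi$, the equations $\Phi_J\hat x_J=0$ and $\Phi_J^{\mathrm T}\hat\lambda=\Theta\hat x_J$ have only the zero solution. By (9), $G$ is invertible at every smooth spurious equilibrium.

For $I=J\cup\{i\}$, (T5) excludes the zeros at which the derivative is surjective. At any other zero, (10) holds and $h_i\ne0$. Choose $j\in J\setminus S$. By (10), $|x_j|$ is one of the finitely many critical points of the nonconstant analytic function $t\psi'(t)$. For each possible value $t_0$ of $x_j$, the map $(\Psi_J,\,x_j-t_0)$ has surjective derivative, because varying $\Phi$ alone covers its first component when $h_i\neq0$. By (T5), it has no zero for almost every $\Phi$. $\blacksquare$

The next theorem is the rejection mechanism.

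**Theorem 1**: *At any smooth state with $\sigma(\Phi_J)\le\theta_-/4$, the Jacobian has a real eigenvalue $s>\theta_-/2$.*

Proof: For $s>0$, define the symmetric matrix
$$H(s)=\big((s+1)I+A\big)^{-1}\big(sI+A+A/s\big)\preceq sI+(1+1/s)A .$$
Take a unit vector $\xi$ supported on $J$ with $\|\Phi\xi\|\le\theta_-/4$. At $s_0=\theta_-/2\le1/4$,
$$\xi^{\mathrm T}H(s_0)\xi\le\frac{\theta_-}2+\frac{5}{2\theta_-}\cdot\frac{\theta_-^2}{16}<\theta_-\le\xi_J^{\mathrm T}\Theta\xi_J .$$
So $H(s_0)_{JJ}-\Theta$ has a negative eigenvalue. As $s\to\infty$, the matrix $H(s)_{JJ}-\Theta$ tends to $I-\Theta\succ0$. It is therefore singular at some $s>s_0$.

Let $\hat x$ be a nonzero kernel vector, padded with zeros. Set
$$\hat p=-H(s)\hat x,\qquad\hat u=\hat x+\hat p,\qquad\hat\lambda=\Phi(\hat x/s+\hat u).$$
Then $\hat p_J=-\Theta\hat x_J$, so $\hat x=D\hat u$ and $\hat u\neq0$. Moreover,
$$s\hat u+\hat p+\Phi^{\mathrm T}\hat\lambda=(sI+A+A/s)\hat x+((s+1)I+A)\hat p=0 .$$
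Hence $\hat M=s\hat u$ and $\Phi\hat x+\Phi\hat M=s\hat\lambda$. $\blacksquare$

We next examine the correct output. For $i\in S$, put $p_i^*=\operatorname{sign}(x_i^*)\psi'(|x_i^*|)$. The directional derivative of the objective at $x^*$ is
$$d(h)=\sum_{i\in S}p_i^*h_i+\psi'(0)\sum_{i\notin S}|h_i| .$$
Both $x_i$ and $p_i+\theta_+x_i$ are nondecreasing in $u_i$. So, for every state and every subgradient $p'$ at $x^*$,
$$h^{\mathrm T}(p-p')\ge-\theta_+\|h\|^2,\qquad\text{and hence}\qquad h^{\mathrm T}p\ge d(h)-\theta_+\|h\|^2. \tag{11}$$

We use three conditions.

- **(C1)** $d(h)>0$ for every nonzero $h\in\ker\Phi$.
- **(C2)** $(3+L^2)\sqrt{\theta_+}<\sigma(\Phi_S)^2$.
- **(C3)** $\sigma(\Phi_J)\le\theta_-/4$ whenever $|J|=m$.

By strict concavity, (C1) says exactly that $x^*$ is a local minimizer of (3).

**Theorem 2**: *Under (C1) and (C2), the network (4) has a Lyapunov stable equilibrium $w^\circ$ with output $x^*$. For each $\varepsilon\ge0$ there is an open ball $\mathcal O$ around $w^\circ$ from which the output of (8) converges exponentially to $x^*$ with probability at least $1/2$.*

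Proof: By compactness, (C1) remains true when $\psi'(0)$ is replaced in $d$ by a slightly smaller positive number. The resulting convex function is minimized over $\ker\Phi$ at zero. It therefore has a subgradient $p^\circ=-\Phi^{\mathrm T}\lambda^\circ$ with $p^\circ_S=p^*_S$ and $\|p^\circ_{S^c}\|_\infty<\psi'(0)$. Thus $w^\circ=(x^*+p^\circ,\lambda^\circ)$ is a smooth equilibrium with free set $S$.

Let $\mathcal N=\{(-\Phi^{\mathrm T}v,v):\Phi_S^{\mathrm T}v=0\}$. Near $w^\circ$, a translation along $\mathcal N$ changes neither $x$ nor $M$, so it does not change $F$. Also $F\perp\mathcal N$ there, because $F^{\mathrm T}(-\Phi^{\mathrm T}v,v)=h^{\mathrm T}\Phi^{\mathrm T}v=0$. Hence $G$ maps into $\mathcal N^\perp$.

Let $\hat w=(\hat u,\hat\lambda)$ be a complex eigenvector of $G$ whose eigenvalue $s$ has $\operatorname{Re}s\ge0$. The computation behind (5) gives
$$0\le(\operatorname{Re}s)\|\hat w\|^2\le-\|\hat M\|^2+\theta_+\|\hat x\|^2 .$$
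Since $\hat M=s\hat u$ and $\|\hat x\|\le2\|\hat u\|$, either $\hat u=0$ or $|s|\le2$. Applying $\Phi^{\mathrm T}$ to $s\hat\lambda=\Phi\hat x+\Phi\hat M$ yields $A\hat x=-s\hat M-s\hat p-A\hat M$. As $\|\hat p\|\le\|\hat u\|$,
$$\sigma(\Phi_S)^2\|\hat x\|\le\|A\hat x\|\le(3+L^2)\|\hat M\|\le(3+L^2)\sqrt{\theta_+}\,\|\hat x\| .$$
By (C2), $\hat x=0$ and then $\hat M=0$. So $\hat w$ belongs to the complexification of $\mathcal N$. Consequently all eigenvalues of $G$ on $\mathcal N^\perp$ have negative real part.

Write $w-w^\circ=z+\zeta$ with $z\perp\mathcal N$ and $\zeta\in\mathcal N$. Choose a positive definite quadratic form $Q$ on $\mathcal N^\perp$ with $\nabla Q^{\mathrm T}Gz=-\|z\|^2$. Near $w^\circ$ we have $F=Gz+O(\|z\|^2)$ and $\nu^2=O(\|z\|^3)$. So, on a small ball and for some $c>0$,
$$\mathcal L\big(Q(z)+\|\zeta\|^2\big)\le0,\qquad\mathcal LQ\le-cQ .$$
The first inequality gives Lyapunov stability when $\varepsilon=0$. By the supermartingale maximal inequality, it also shows that a path starting close enough to $w^\circ$ stays in the ball with probability at least $1/2$. On that event, the second shows that $e^{ct}Q(z(t))$ is almost surely bounded. Since $x$ depends only on $z$ in the ball, $x\to x^*$ exponentially. $\blacksquare$

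## IV. Global Stability Analysis

We first show that the dithered network cannot converge to an unstable equilibrium. The classical results of this kind [23] assume noise that does not degenerate at the equilibrium. Ours vanishes there, so we construct a repelling Lyapunov function, in the spirit of [24].

**Lemma 2**: *Let $\bar w$ be a smooth equilibrium whose Jacobian is invertible and has an eigenvalue with positive real part. If $\varepsilon>0$ and $w(0)\ne\bar w$, then (8) converges to $\bar w$ with probability zero.*

Proof: Translate $\bar w$ to the origin. Split the state space into the spectral subspaces of $G$ with positive and with nonpositive real parts. There are $\mu>0$ and positive definite quadratic forms $Q_+$, $Q_0$ in the two components such that
$$\nabla Q_+^{\mathrm T}Gw\ge2\mu Q_+,\qquad\nabla Q_0^{\mathrm T}Gw\le\tfrac\mu2Q_0 .$$
For constants $R>0$ and $K\ge1$, define
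$$Y=R(Q_++Q_0)^{3/2},\qquad X=Q_++Y,\qquad r=Y/X,\qquad\Lambda=\log X-Kr .$$
As a function of $(Q_+,Y)$, $\Lambda$ has partial derivatives
$$\Lambda_1=\frac{1+Kr}{X},\qquad\Lambda_2=\frac{1-K(1-r)}{X},\qquad\Lambda_{11}=-\frac{1+2Kr}{X^2},$$
and its other second derivatives are $O(X^{-2})$. Below, $o(\cdot)$ refers to $w\to0$ with $K,R$ fixed. The positive constants $C_0,C_1,c_1$ do not depend on $K$ or $R$.

We have $F=Gw+O(\|w\|^2)$ and $\sqrt{Q_+}\,\|w\|^2=o(X)$. Therefore
$$F^{\mathrm T}\nabla Q_+\ge2\mu Q_+-o(X),\qquad -C_0Y\le F^{\mathrm T}\nabla Y\le\mu Y+o(X),$$
and so
$$F^{\mathrm T}\nabla\Lambda\ge2\mu(1-r)+K\mu r(1-r)-C_0r-o(1). \tag{12}$$

Since $G$ is invertible, $\nu^2$ is comparable to $\|w\|^3$. Thus $\nu^2/X$ is comparable to $r/R$. Also $\|\nabla Y\|=O(\|w\|^2)$ and $\Delta Y=O(\|w\|)$, so every term of $\nu^2\Delta\Lambda$ containing a derivative of $Y$ is $o(1)$. Finally, $\Delta Q_+$ is a positive constant, and $\|\nabla Q_+\|^2$ is at most a constant times $Q_+=(1-r)X$. Hence
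$$\tfrac12\varepsilon^2\nu^2\Delta\Lambda\ge\frac{c_1Kr^2}{R}-\frac{C_1Kr(1-r)}R-o(1). \tag{13}$$

Take $R=2C_1/\mu$, and then $K$ with $K\min\{\mu/2,\,c_1/R\}\ge C_0+2\mu$. Adding (12) and (13) gives $\mathcal L\Lambda\ge2\mu-o(1)$.

The quantity $\nu^2\|\nabla\Lambda\|^2$ is bounded near the origin. So, for small $c>0$, the function $U=e^{-c\Lambda}$ satisfies $\mathcal LU\le0$ on a punctured ball. Until the path leaves that punctured ball, $U(w(t))$ is a nonnegative local supermartingale and is almost surely bounded. But $U\to\infty$ at the origin. A path started in the punctured ball therefore cannot reach or approach the origin before leaving the ball. The Markov property at rational times completes the proof. $\blacksquare$

We can now state the main theorem.

**Theorem 3**: *Suppose the instance is regular and (C1)–(C3) hold.*

*(a) There are finitely many spurious equilibria, and all are unstable for (4). There is a stable equilibrium with output $x^*$.*

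*(b) For almost every initial state, if the output of (4) converges, then its limit is $x^*$.*

*(c) For every $\varepsilon>0$ and every initial state other than a spurious equilibrium, the output of (8) converges to $x^*$ almost surely.*

Proof: Take $w^\circ$ from Theorem 2 and put $V=\frac12\|w-w^\circ\|^2$. If $|p_i|>\psi'(0)$, then neuron $i$ is saturated and $h_ip_i\ge(B-\|x^*\|_\infty)|p_i|$. Since $h$ is bounded, (5) gives constants $c,C>0$ with
$$\mathcal LV\le-\|M\|^2-c\|p\|_1+C .$$
If $M$ and $p$ are bounded, then so are $u=x+p$ and, by full row rank, $\lambda$. Hence
$$\mathcal LV\to-\infty\quad\text{as }\|w\|\to\infty, \tag{14}$$
for each $\varepsilon\ge0$. In particular, trajectories of (4) are bounded and the equilibrium set $\mathcal E$ is compact.

(a) At an equilibrium, $\Phi h=0$ and $h^{\mathrm T}p=-\lambda^{\mathrm T}\Phi h=0$. By (C1), $d(h)\ge c'\|h\|$ on $\ker\Phi$ for some $c'>0$. So (11) gives $h=0$ or $\|h\|\ge c'/\theta_+$. The spurious equilibria thus form a compact set. They are isolated by regularity, so the set is finite. Each has at least $m$ free neurons, and is unstable by (C3) and Theorem 1. Theorem 2 supplies the stable equilibrium.

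(b) Suppose $x(t)\to\bar x\neq x^*$. Every trajectory in the $\omega$-limit set is bounded for all real $t$ and has constant output $\bar x$. Along it, $y=\lambda-\Phi u$ has the constant derivative $\Phi\bar x-b$, which must vanish. Then
$$\frac{du}{dt}=-(I+A)u+\bar x-\Phi^{\mathrm T}y ,$$
and the only solution bounded for all real $t$ is constant. So the $\omega$-limit set consists of spurious equilibria. Being connected, it is a single point.

By the center-stable manifold theorem [25], the trajectories that remain near this point lie in a $C^1$ manifold of positive codimension. The backward flow maps are Lipschitz and preserve null sets. A countable union over integer times proves (b).

(c) Let $\mathcal A$ be the event that $x(t)\to x^*$. The equilibria with output $x^*$ lie in $w^\circ+\mathcal N$, which has dimension $m-k$. So, for $w\notin\mathcal E$, the lines through $w$ that meet $\mathcal E$ cover only a null set. We can therefore join $w$ to a point of $\mathcal O$ by a segment that avoids $\mathcal E$.

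On a thin tube around this segment, $\nu$ is bounded below. Apply (T4), after modifying the coefficients outside the tube, and then Theorem 2. This bounds the probability of $\mathcal A$ below, uniformly over starting points near $w$. Consequently, for every compact $\mathcal K$ disjoint from $\mathcal E$,
$$\inf_{w\in\mathcal K}\mathbb P_w(\mathcal A)>0. \tag{15}$$

Let $t_j$ be the first time after $j$ at which the path is in $\mathcal K$. On $\{t_j<\infty\}$, the conditional probability of $\mathcal A$ at time $t_j$ is at least the infimum in (15). By Lévy's zero-one law, $\mathcal A$ occurs almost surely on the event that all $t_j$ are finite. Thus, almost surely outside $\mathcal A$, the path eventually avoids $\mathcal K$.

By (14), there is a closed ball $\mathcal B$ containing $\mathcal E$ in its interior, outside which $\mathcal LV\le-1$. The path almost surely visits $\mathcal B$ at arbitrarily late times. Apply the preceding paragraph to
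$$\mathcal K=\{w\in\mathcal B:\operatorname{dist}(w,\mathcal E)\ge1/l\}$$
for all large integers $l$. By continuity of the path, $\operatorname{dist}(w(t),\mathcal E)\to0$ almost surely outside $\mathcal A$.

Such a path either approaches the equilibria with output $x^*$ or converges to one spurious equilibrium. The first alternative implies $\mathcal A$. The second has probability zero by Lemma 2. Hence $\mathbb P(\mathcal A)=1$. $\blacksquare$

## V. Recovery Performance

### A. Stability for Gaussian Matrices

For large Gaussian matrices, one fixed threshold function satisfies all three conditions.

**Theorem 4**: *Fix $\delta,\eta\in(0,1)$ and $0<a<B$. There are constants $\gamma,\kappa,c,C>0$, depending only on these numbers, with the following property. Let $\delta n\le m<n$ and $k\le(1-\eta)m$. Fix $x^*$ with nonzero magnitudes in $[a,B)$, let $\Phi$ be Gaussian, and use the penalty (6). With probability at least $1-Ce^{-cn}$:*

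*(i) all conclusions of Theorem 3 hold;*

*(ii) at every smooth state, either the Jacobian has a real eigenvalue above $\theta_-/2$, or $\|x-x^*\|\le C\|\Phi(x-x^*)\|$.*

Proof: We may assume that $n$ is large. Regularity follows from Lemma 1.

Choose $\tau$ with $e^{-\tau^2/2}=\delta\eta/4$, and $\gamma$ with $\tau^2\gamma^2/a^2=\eta/4$. Put $q=p_S^*/\kappa$, so that $|q_i|\le\gamma/a$. For $g\sim\mathcal N(0,I_n)$, follow the width calculation of [18] and define
$$z_i=g_i-\tau q_i\ \ (i\in S),\qquad z_i=\operatorname{sign}(g_i)(|g_i|-\tau)_+\ \ (i\notin S). \tag{16}$$
Then, for every $h$,
$$g^{\mathrm T}h\le z^{\mathrm T}h+\tau d(h)/\kappa. \tag{17}$$
The unit vectors with $d(h)\le0$ therefore have squared width at most
$$\mathbb E\|z\|^2\le k(1+\eta/4)+ne^{-\tau^2/2}\le(1-\eta/2)m .$$
By (T1), (C1) holds except with exponentially small probability.

By (T2), we may assume $\sigma(\Phi_S)\ge\eta/4$ and $L\le3/\sqrt\delta$. Choosing $\kappa$ with $(3+9/\delta)\sqrt{\kappa/\gamma}<\eta^2/16$ gives admissibility and (C2).

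For $|J|=m$, the Wishart matrix $\Sigma=m\Phi_J^{\mathrm T}\Phi_J$ has density proportional to $(\det\Sigma)^{-1/2}e^{-\operatorname{tr}\Sigma/2}$ on the positive definite cone. Adding $mt^2I$ multiplies this density by at most $e^{-m^2t^2/2}$. Thus
$$\mathbb P\{\sigma(\Phi_J)\ge t\}\le e^{-m^2t^2/2}.$$
So (C3) fails with probability at most $2^ne^{-m^2\theta_-^2/32}$. This proves (i).

For (ii), put $l=\lceil\rho m\rceil$ with a small constant $\rho>0$. By (T3), a union bound and interlacing, we may assume that $\sigma(\Phi_J)\le\theta_-/4$ whenever $|J|>m-l$. At a state with no real eigenvalue above $\theta_-/2$, Theorem 1 then gives $|J|\le m-l$, and also $\sigma(\Phi_J)>\theta_-/4$ if $J\ne\emptyset$.

There are at most $4^n$ choices of $J$ and $x_{J^c}$. For each with $|J|\le m-l$, the squared distance from $\Phi_{J^c}h_{J^c}$ to the range of $\Phi_J$ is distributed as $\|h_{J^c}\|^2\chi^2_{m-|J|}/m$. Since $\mathbb P\{\chi_l^2\le tl\}\le(et)^{l/2}$ for $t<1$, a small constant $t$ gives
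$$\|h_{J^c}\|\le\|\Phi h\|/\sqrt{t\rho}$$
for all choices, except with probability $2^{-n}$. Finally, $\|h_J\|\le(4/\theta_-)(\|\Phi h\|+L\|h_{J^c}\|)$. $\blacksquare$

Part (ii) shows that the rejection mechanism does not rely on exact feasibility. Every wrong output that nearly fits the data has an expanding direction, with a rate independent of $n$. The Jacobian does not involve $b$, so this statement also applies to noisy observations.

### B. The Minimum Number of Measurements

A weak direction can also be created on purpose. Multiply the last row of $\Phi$ and the last entry of $b$ by $\omega\in(0,1]$. This changes neither (1) nor (3). Let $\Phi'$ consist of the first $m-1$ rows.

**Theorem 5**: *Fix $0<a<B$ and $0<\sigma_0\le L_0$. Use the penalty (6) with*
$$0<\gamma\le\frac{a\sigma_0}{2L_0\sqrt m},\qquad\kappa=\frac{\gamma\sigma_0^4}{2(3+L_0^2)^2},\qquad\omega=\min\Big\{1,\frac{\theta_-}{4L_0}\Big\}.$$
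*Let $x^*$ have $k\le m-1$ nonzero entries, with magnitudes in $[a,B)$. For almost every $\Phi$ with $\|\Phi\|\le L_0$ and $\sigma(\Phi'_S)\ge\sigma_0$, the attenuated network satisfies all conclusions of Theorem 3.*

Proof: Attenuation preserves null sets of matrices, so Lemma 1 gives regularity. A nonzero $h\in\ker\Phi$ satisfies $\|h_S\|\le(L_0/\sigma_0)\|h_{S^c}\|$. Hence
$$d(h)/\kappa\ge\|h_{S^c}\|_1-(\gamma/a)\sqrt k\,\|h_S\|\ge\tfrac12\|h_{S^c}\|_1>0,$$
which is (C1). The attenuated matrix has norm at most $L_0$, and its restriction to $S$ has least singular value at least $\sigma_0$. This gives (C2). If $|J|=m$, a unit vector in $\ker\Phi'_J$ has an attenuated image of norm at most $\omega L_0\le\theta_-/4$. This gives (C3). $\blacksquare$

Almost every $\Phi$ has $\sigma(\Phi'_S)>0$, and the parameters can be taken rational. So almost every matrix admits such a network at $m=k+1$. Two observations show that this success comes from the dynamics and not from a benign objective.

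First, take $B$ above the entries of all basic solutions, and take $\gamma$ small. The estimate used for (C1) then applies to every basic solution. Problem (3) has at least $\binom nm-\binom{n-k}{m-k}$ spurious strict local minima, and the network rejects every one.

Second, the upper bound on $\gamma$ was used only for (C1). Let $x^*=(1,0,0)$, $B=2$ and $\gamma=0.01$, and let $\ker\Phi$ be spanned by $(1,-0.02,-0.02)$. Condition (C1) holds because $0.04>1/101$. The feasible point $(0,0.02,0.02)$ costs $\kappa\gamma\log9$, whereas $x^*$ costs $\kappa\gamma\log101$. Both inequalities persist for nearby matrices. For almost all of them, the attenuated and dithered network finds $x^*$, although exact global minimization of (3) does not.

### C. Convergence Time

Theorem 3 does not say how long the search takes. A bound independent of $n$ should not be expected throughout its range, since first-order methods with a bounded number of steps cannot outperform Bayes-optimal message passing [26]. Such a bound does hold in a region where BP already fails.

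**Theorem 6**: *Fix $\alpha\in(0,1)$ and $0<a<B$. There are $\beta>0$ and $\delta_0<\delta_1(\alpha)$ such that, for every $\delta\in(\delta_0,1)$, there are $\kappa,C>0$ with the following property. Use $\psi(t)=\kappa(t-\beta t^2/2)$. Let $k=\lfloor\alpha n\rfloor$ and $m=\lceil\delta n\rceil$, fix $x^*$ with nonzero magnitudes in $[a,B)$, and let $\Phi$ be Gaussian. With probability tending to one, every trajectory of (4) satisfies $x(t)\to x^*$ and*
$$\int_0^\infty\|x(t)-x^*\|^2\,dt\le C\big(n+\|w(0)\|^2\big). \tag{18}$$

Proof: Write $\delta_1=\delta_1(\alpha)<1$, and let $\tau>0$ attain the minimum in (2). For $\beta<1/B$ and $c_1>0$, define
$$\mathcal H=\{h\ne0:\ \|h\|_\infty\le2B,\ \ d(h)/\kappa\le c_1\sqrt n\,\|h\|+\beta\|h\|^2\}.$$
This set does not depend on $\kappa$. We first bound the width of its normalization.

Define $z$ by (16), now with $q_i=\operatorname{sign}(x^*_i)(1-\beta|x_i^*|)$. Then $\mathbb E\|z\|^2\le(\delta_1-\alpha\tau^2\beta a)n+O(1)$. For $h\in\mathcal H$ and $e=h/\|h\|$, (17) gives
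$$g^{\mathrm T}e\le z^{\mathrm T}e+\tau c_1\sqrt n+\tau\beta\|h\| .$$
Below, $E$ denotes a random error that does not depend on $h$ and has $\mathbb E|E|=O(1)$. Put $r_0=\alpha\tau a/4$. If $\|h\|\le r_0\sqrt n$, the bound $z^{\mathrm T}e\le\|z\|$ yields
$$g^{\mathrm T}e\le\big(\sqrt{\delta_1}-\alpha\tau^2\beta a/4+\tau c_1\big)\sqrt n+E .$$

Otherwise $\|e\|_\infty\le K/\sqrt n$ with $K=2B/r_0$. Expanding $\|z-\sqrt{\delta_1n}\,e\|^2$ gives
$$2\sqrt{\delta_1n}\;z^{\mathrm T}e\le\|z\|^2+\delta_1n-\sum_{i\notin S}(|z_i|-K)_+^2 .$$
The last sum has mean at least $c_2n$, where $c_2=(1-\alpha)\mathbb E(|Z|-\tau-K)_+^2>0$ does not depend on $\beta$. In this case,
$$g^{\mathrm T}e\le\big(\sqrt{\delta_1}-c_2/2+2\tau\beta B+\tau c_1\big)\sqrt n+E .$$
Choose $\beta$ small and then $c_1$ small. The width is then at most $\sqrt{\delta_0n}+O(1)$ for some $\delta_0<\delta_1$.

Fix $\delta\in(\delta_0,1)$. By (T1) and (T2), with probability tending to one, $\|\Phi h\|\ge c_3\|h\|$ on $\mathcal H$, $\sigma(\Phi^{\mathrm T})\ge c_3$, and $L\le3/\sqrt\delta$. Here and below, numbered constants are independent of $n$ and $\kappa$. In particular, (C1) holds. The first paragraph of the proof of Theorem 2 supplies an equilibrium $w^\circ$ with $\|\lambda^\circ\|\le\kappa\sqrt n/c_3$.

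We claim that every state satisfies
$$h^{\mathrm T}(p-p^\circ)\ge c_4\kappa\|h\|^2-C_4\kappa\|N\|^2. \tag{19}$$
Put $c_5=c_3\min\{1,c_1/2\}$. If $\|\Phi h\|<c_5\|h\|$, then $h\notin\mathcal H$. By (11) and $\|h\|\le2B\sqrt n$,
$$h^{\mathrm T}(p-p^\circ)=h^{\mathrm T}p+\lambda^{\circ\mathrm T}\Phi h\ge\tfrac12c_1\kappa\sqrt n\,\|h\|\ge\frac{c_1\kappa}{4B}\|h\|^2 .$$
Otherwise $\|h\|\le\|N\|/c_5$, and (19) follows from the first inequality in (11), since $\theta_+=\kappa\beta$.

It remains to control $N$ by $M$. From (4), almost everywhere in time,
$$\Phi^{\mathrm T}N=-\frac d{dt}(M+p)-AM,\qquad\Big\|\frac{dp}{dt}\Big\|\le\|M\|,\qquad\Big\|\frac{dN}{dt}\Big\|\le2L\|M\| .$$
For $t\ge1$, integrate the identity over $[t-1,t]$ against the weight $6(t-s)(s-t+1)$. This weight has integral one and vanishes at both ends. Integrating the $dM/dt$ term by parts and using the two bounds gives
$$\|N(t)\|^2\le C_6\int_{t-1}^t\|M(s)\|^2\,ds .$$
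For $t\le1$ we have $\|N\|^2\le4B^2L^2n$.

Choose $\kappa\le\min\{1/(2\beta),\,1/(C_4C_6)\}$. Integrating (5) and using (19), we obtain
$$c_4\kappa\int_0^\infty\|h\|^2\,dt\le\tfrac12\|w(0)-w^\circ\|^2+4C_4\kappa B^2L^2n .$$
Since $\|w^\circ\|^2=O(n)$, this is (18). The trajectory is bounded by the argument for (14), so $h$ is uniformly continuous and tends to zero. $\blacksquare$

If the initial neuron states are bounded, the total time spent with relative error above $\epsilon$ is thus $O(\epsilon^{-2})$, uniformly in $n$. Saturation alone cannot explain the gain over (2), because $x^*$ lies inside the box and the success of a convex program is a local property. The margin $\delta_1-\delta_0$ obtained here is small, and we have not optimized it.

## VI. Conclusion

With a concave threshold function, the improved LPNN-LCA dynamics select local minima by the conditioning of their active columns. For Gaussian matrices this leaves only the sparsest solution, for every fixed $k/m<1$. One attenuated row extends the result to $m=k+1$ for almost every matrix. A fading dither turns this selection into almost sure global convergence. A weakly concave penalty gives real-time global convergence beyond the Donoho–Tanner threshold without dither.

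Three questions remain open: how long the dithered search takes, when the undithered network oscillates forever, and whether global convergence extends to noisy observations.
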